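\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{problemsetting}{Problem Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\feps}{\epsilon_{\mathrm f}}

\title{A Sharp Threshold for Relaxed Armijo Line Search\\ with an Underestimated Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Line searches for noisy objectives relax the Armijo test by an allowance that is assumed to cover the evaluation errors.
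We determine how far this assumption can be weakened for the regularized quasi-Newton method of Hamaguchi, Marumo, and Takeda.
The objective is bounded below, its gradient is Lipschitz and exact, and each accepted function value is reused in the next line search.
The function errors are independent draws from a continuous, integrable law with a regular lower tail.

The outcome is governed by a number $\lambda$, the product of the allowance and the decay rate of that tail on a suitable scale.
If $\lambda>1$, the $\mathcal O(\varepsilon^{-2})$ iteration bound holds almost surely.
If $\lambda<1$, then on every such objective the iterates almost surely converge to a nonstationary point, unless one of them is exactly stationary.
For $1<\lambda<\infty$, the worst-case number of function evaluations is $\varepsilon^{-2/\nu+o(1)}$, where $\nu\in(0,1)$ solves $\nu=1-e^{-\lambda\nu}$.

For bounded or Gaussian errors, every positive allowance suffices, and we find the exact limiting number of evaluations per iteration.
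With an absolute allowance $\eta$, it is given by Dickman's function for uniform errors, and it is $\exp((\pi^2/6+o(1))\sigma^2/\eta^2)$ as $\eta\to0$ for Gaussian errors of variance $\sigma^2$.
\end{abstract}

\section{Introduction}

This paper concerns line search methods for
\begin{equation*}
\underset{x\in\R^n}{\mathrm{minimize}}\quad f(x),
\end{equation*}
where $f$ is smooth and possibly nonconvex, gradients are exact, and function values are observed with errors.
For this setting, Hamaguchi, Marumo, and Takeda~\cite{HMT} combine a relaxed Armijo test with a regularization of AdaGrad-Norm type.
They prove that the squared gradient norms are summable, so that $\mathcal O(\varepsilon^{-2})$ iterations suffice to reach $\norm{\nabla f(x_k)}\le\varepsilon$.
They also show that each line search needs a bounded number of trials.
Both results require a user-supplied parameter $\feps$ to bound every error.

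Such a bound is rarely known, and for many error laws none exists.
Against adversarial errors it is indispensable: a large negative error at $x_0$ and positive errors elsewhere can keep the first line search from terminating.
Random errors behave differently.
In an experiment of~\cite{HMT} with independent uniform errors, a value of $\feps$ ten times smaller than the error level had little effect on the fraction of problems solved.
This raises the question of how small the allowance may be, and at what cost.

The difficulty is that the value accepted in one line search becomes the reference value of the next.
Acceptance favors negative errors, and a negative reference error can only be replaced by one that is almost as negative.
The allowance lets the reference error recover, while each new selection pushes it down again.
We show that the balance is decided by a number $\lambda$, which depends only on the allowance and the lower tail of the error law (Section~\ref{sec:assumptions}).
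For independent errors satisfying the conditions of Sections~\ref{sec:setting} and~\ref{sec:assumptions}, we prove three almost sure results.

First, the convergence theorem of~\cite{HMT} extends to $\lambda>1$ and fails for $\lambda<1$ (Theorem~\ref{thm:threshold}).
The failure needs no special objective: the limit point is nonstationary unless an iterate lands exactly on a stationary point.
For bounded or Gaussian errors, every $\feps>0$ is safe.
For Student errors with $q>1$ degrees of freedom, the threshold is $\feps=\tanh(1/(2q))$, however small their scale is.

Second, above the threshold the worst-case number of function evaluations is $\varepsilon^{-2/\nu+o(1)}$, where $\nu$ is the positive root of $\nu=1-e^{-\lambda\nu}$ (Theorem~\ref{thm:exponent}).
The exponent exceeds $2$ whenever $\lambda$ is finite.
For Laplace errors and an absolute allowance of twice the mean absolute error, it is about $2.51$.

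Third, for light tails the number of evaluations per iteration converges, and we identify the limit (Theorem~\ref{thm:overhead}).
Its reciprocal is the probability that the successive minima of an independent error sequence never drop by more than the allowance.
We evaluate it exactly for uniform errors and asymptotically for Gaussian errors.

These statements are asymptotic, and their implicit constants are random.
The lower bounds concern this line search and do not apply to methods that ignore function values~\cite{GJT}.

\subsection{Comparison With Related Work}

\begin{table}[t]
\centering\small
\caption{Settings covered by analyses of relaxed Armijo tests.}
\label{tab:related}
\begin{tabular}{@{}lllc@{}}
\toprule
Analysis & Function errors & Allowance & Noisy $\nabla f$\\
\midrule
Berahas et al.~\cite{BBN,BCS}, Shi et al.~\cite{Shi} & bounded & covers the errors & yes\\
Hamaguchi et al.~\cite{HMT} & absolute-relative bound & covers the errors & no\\
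Jin et al.~\cite{JSX} & subexponential, redrawn at $x_k$ & covers the mean error & yes\\
This paper & i.i.d., reused at $x_k$ & any positive value & no\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:related} lists the closest analyses.
Those in the first two rows treat arbitrary errors within a known bound, so that all sufficiently short descent steps pass the test.
The step search of Jin, Scheinberg, and Xie~\cite{JSX} admits unbounded errors, and its framework has been extended to heavy tails~\cite{SX}.
It draws a new estimate at the current point in each iteration, which prevents the selection effect studied here.
Redrawing does not help with computational noise, which is reproducible at a given point but is commonly modeled as independent across points~\cite{MW}.

The selection effect itself is known in other fields.
Arnold and Beyer~\cite{AB} studied the overvaluation of the parent in a noisy evolution strategy.
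When the objective is constant and the allowance is absolute, the accepted errors form a $\delta$-exceedance record process, up to sign.
Park, Szendro, Neidhart, and Krug~\cite{PSNK} and Park and Krug~\cite{PK} found that this process has a phase transition for exponential tails, at the point that we call $\lambda=1$.
The location of the threshold for the pure noise process is therefore due to them.
We prove that it decides the convergence of an optimization method on general objectives, also for the value-dependent allowance of~\cite{HMT}.
To our knowledge, the evaluation exponent and the formula for the limiting cost are new as well.
The integrals in the Gaussian case are of the kind that Holroyd, Liggett, and Romik~\cite{HLR} obtained for random sets without long gaps.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} describes the method and the error model.
Section~\ref{sec:reference} analyzes a process that involves only the errors.
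Section~\ref{sec:analysis} relates the method to this process and proves the three theorems.
Section~\ref{sec:practical} treats uniform errors, Gaussian errors, and re-evaluation, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Setting}\label{sec:prelim}

\subsection{Relaxed Armijo Condition}

Write $g_k=\nabla f(x_k)$, and let $v_k$ be the value observed at $x_k$.
Given a descent direction $d_k$, a trial point $x_k+\alpha d_k$ with observed value $v$ is accepted if
\begin{equation}\label{eq:armijo}
v\le v_k+c\alpha g_k^\top d_k+\Delta(v_k,v).
\end{equation}
For a parameter $\eta>0$, we treat an absolute and a hybrid allowance:
\begin{equation*}
\text{(A)}\quad\Delta(v_k,v)=\eta,
\qquad\qquad
\text{(H)}\quad\Delta(v_k,v)=\eta\max(1,v_k,-v).
\end{equation*}
Rule (A) is the relaxation of~\cite{BBN,BCS}.
Rule (H) is that of~\cite{HMT}, where $\eta=2\feps/(1-\feps)$.
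Define
\begin{equation*}
\psi(v)=v+\eta\quad\text{for (A)},\qquad
\psi(v)=\max\Bigl(v+\eta,\ (1+\eta)v,\ \frac{v}{1+\eta}\Bigr)\quad\text{for (H)}.
\end{equation*}
Solving \eqref{eq:armijo} for $v$ shows that, for both rules,
\begin{equation}\label{eq:sandwich}
v\le\psi(v_k)+c\alpha g_k^\top d_k
\quad\Longrightarrow\quad\text{\eqref{eq:armijo} holds}
\quad\Longrightarrow\quad v\le\psi(v_k).
\end{equation}
To express the test in terms of errors when the true value is $y$, we put $\Psi_y(u)=\psi(y+u)-y$.
This is an increasing bijection of $\R$, and
\begin{equation}\label{eq:Psi}
\Psi_y(u)\ge u+\eta,\qquad|\Psi_y(u)-\Psi_{y'}(u)|\le\eta|y-y'|.
\end{equation}

\subsection{Regularized Quasi-Newton Method}

Algorithm~\ref{alg} with rule (H) is the method given as Algorithms 1 and 2 in~\cite{HMT}.
Its parameters satisfy $c,\varsigma\in(0,1)$, $0<\theta_{\min}\le\theta_{\max}$, and $0<\beta_{\min}\le\beta_{\max}<1$.
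We run it without a stopping test, even if $g_k=0$.
The choices of $B_k$, $\theta_k$, and $\beta$ may be arbitrary measurable functions of the observations made so far.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Regularized quasi-Newton method of~\cite{HMT}}\label{alg}
Observe $v_0$ at $x_0$, and set $K^0=K^+=\emptyset$.\;
\For{$k=0,1,2,\dots$}{
\eIf{$v_k\le v_j-\Delta_j$ for all $j\in K^0$}{
Add $k$ to $K^0$, and set $\mu_k=0$.\;}{
Add $k$ to $K^+$, and set $\mu_k=\theta_k(\varsigma+\sum_{j\in K^+}\norm{g_j}^2)^{1/2}$ with $\theta_k\in[\theta_{\min},\theta_{\max}]$.\;}
Set $d_k=-(B_k+\mu_kI)^{-1}g_k$ and $\alpha=1$, and observe $v$ at $x_k+d_k$.\;
\While{\eqref{eq:armijo} fails}{
Multiply $\alpha$ by some $\beta\in[\beta_{\min},\beta_{\max}]$, and observe $v$ at $x_k+\alpha d_k$.\;}
Set $\alpha_k=\alpha$, $x_{k+1}=x_k+\alpha d_k$, $v_{k+1}=v$, and $\Delta_k=\Delta(v_k,v)$.\;}
\end{algorithm}

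\subsection{Problem Setting}\label{sec:setting}

\begin{problemsetting}
Gradients are exact.
Function evaluation number $t=0,1,2,\dots$ returns the true value plus $\xi_t$.
The errors $\xi_t$ are independent, have a common continuous distribution function $F$, and satisfy $\E|\xi_t|<\infty$.
\end{problemsetting}

No relation between $F$ and $\eta$ is imposed.
Let $n_k$ be the number of trials in iteration $k$, and let $N_k=n_0+\dots+n_{k-1}$.
The \emph{stored error} in iteration $k$ is $X_k=v_k-f(x_k)=\xi_{N_k}$.
We write $\E_k$ and $\Prob_k$ for conditioning on $\xi_0,\dots,\xi_{N_k}$.

\subsection{Probabilistic Tools}

We use three standard facts.
\begin{itemize}
\item[(P1)] Let $(\calF_k)$ be a filtration and $E_k\in\calF_{k+1}$.
Almost surely, if $\sum_k\Prob(E_k\mid\calF_k)<\infty$, then only finitely many $E_k$ occur~\cite[Section~4.3]{Durrett}.
\item[(P2)] If $0\le A_1\le A_2\le\cdots$ and $\E A_k\le k^{a+o(1)}$, then $A_k\le k^{a+o(1)}$ almost surely.
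This follows from Markov's inequality at $k=2^i$ and the Borel--Cantelli lemma.
\item[(P3)] The successive minima, or \emph{records}, $R_0=\xi_0>R_1>\cdots$ of $(\xi_t)$ form an infinite Markov chain, in which $R_{i+1}$ has law $F$ conditioned to lie below $R_i$.
With $\Gamma_i=-\ln F(R_i)$, the variables $\Gamma_0,\Gamma_1-\Gamma_0,\dots$ are independent and standard exponential~\cite[Section~4.1]{Resnick}.
\end{itemize}

For $0\le\lambda<\infty$, let $\nu(\lambda)$ be the largest solution in $[0,1]$ of $\nu=1-e^{-\lambda\nu}$, and let $\nu(\infty)=1$.
This function is continuous, vanishes on $[0,1]$, and increases strictly to $1$ on $[1,\infty]$.
Its definition and the concavity of $p\mapsto1-p-e^{-\lambda p}$ give
\begin{equation}\label{eq:nu}
\int_0^\lambda e^{-\nu(\lambda)x}\,dx=\min(\lambda,1),
\qquad e^{-\lambda p}<1-p\quad\text{for }0<p<\nu(\lambda).
\end{equation}

\section{Reference Process}\label{sec:reference}

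An \emph{acceptance map} is an increasing bijection $\Psi$ of $\R$ with $\Psi(u)>u$ for all $u$.
For a set $\calT\subset\{0,1,2,\dots\}$ containing $0$, the stored error at time $t$ is $Y_t=\xi_i$, where $i$ is the largest element of $\calT$ with $i\le t$.
The reference process $\calT(\Psi)$ is the set that contains $0$ and contains $t\ge1$ exactly when $\xi_t\le\Psi(Y_{t-1})$.
For example, $\calT(\Psi_y)$ is the set of accepted evaluations when $f$ is the constant $y$.

\subsection{Comparison and Time Reversal}

The first lemma says that, on a common error sequence, a more lenient test eventually accepts whatever a stricter one does.

\begin{lemma}\label{lem:comparison}
Almost surely, the following holds for every acceptance map $\Psi$ and all sets $\calT,\calT'$ with stored errors $Y_t,Y_t'$.
If, for all large $t$,
\begin{equation*}
\xi_t\le Y_{t-1}\ \Longrightarrow\ t\in\calT\ \Longrightarrow\ \xi_t\le\Psi(Y_{t-1}),
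\qquad
\xi_t\le\Psi(Y'_{t-1})\ \Longrightarrow\ t\in\calT',
\end{equation*}
then $\calT\setminus\calT'$ is finite.
\end{lemma}
\begin{proof}
By (P3), there are arbitrarily large times at which the error is smaller than all earlier ones.
A sufficiently large such time belongs to both sets, so the stored errors then agree.
We show that $Y_t\le Y'_t$ from that time on.
Suppose $Y_{t-1}\le Y'_{t-1}$.
If $t\in\calT$, then $\xi_t\le\Psi(Y'_{t-1})$, so $t\in\calT'$ and $Y_t=Y'_t$.
Otherwise $\xi_t>Y_{t-1}=Y_t$, and both possible values of $Y'_t$ are at least $Y_t$.
The first case also shows that every later element of $\calT$ lies in $\calT'$.
\end{proof}

The process becomes simple when it is read backward in time.
Call a pair of consecutive records \emph{admissible} if $R_i\le\Psi(R_{i+1})$, and define
\begin{equation}\label{eq:rho}
\rho(\Psi)=\Prob\bigl(R_i\le\Psi(R_{i+1})\text{ for all }i\ge0\bigr).
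\end{equation}

\begin{lemma}\label{lem:reversal}
The probability that $t\in\calT(\Psi)$ equals the probability that all pairs of consecutive records among $\xi_0,\dots,\xi_t$ are admissible.
Moreover, $|\calT(\Psi)\cap[0,t]|/t\to\rho(\Psi)$ almost surely.
\end{lemma}
\begin{proof}
We claim that $t\in\calT(\Psi)$ if and only if
\begin{equation}\label{eq:backward}
\min_{i<l\le t}\xi_l\le\Psi(\xi_i)\qquad\text{for all }0\le i<t.
\end{equation}
Let $t$ be accepted and $i<t$.
We have $Y_i\le\xi_i$, whether or not $i$ is accepted.
The first accepted time $l>i$ therefore satisfies $l\le t$ and $\xi_l\le\Psi(Y_i)\le\Psi(\xi_i)$.
Conversely, if $t$ is rejected, then \eqref{eq:backward} fails for the last accepted time $i<t$.

Reversing $\xi_0,\dots,\xi_t$ preserves their law and turns \eqref{eq:backward} into
\begin{equation}\label{eq:forward}
\min_{l<j}\xi_l\le\Psi(\xi_j)
\end{equation}
for all $1\le j\le t$.
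This inequality is automatic unless $\xi_j$ is a record, in which case it expresses admissibility.
The first assertion follows.

Extend the errors to an independent sequence indexed by all integers.
For $d\le\infty$, let $E_t^d$ be the event that the inequality in \eqref{eq:backward} holds for all integers $i$ with $t-d\le i<t$.
For finite $d\le t$, we have $E_t^\infty\subset\{t\in\calT(\Psi)\}\subset E_t^d$.
By reversal, $\Prob(E_t^d)$ decreases to $\Prob(E_t^\infty)=\rho(\Psi)$ as $d\to\infty$.
The ergodic theorem, applied to each of these stationary sequences of events, gives the second assertion.
\end{proof}

\begin{lemma}\label{lem:positive}
Suppose that, for some $\delta_0>0$, the map $\Psi-\delta_0$ is an acceptance map and $\int dF(u)/F(\Psi(u)-\delta_0)<\infty$.
Then $\rho(\Psi)>0$, and $\rho(\Psi+\delta)\to\rho(\Psi)$ as $\delta\to0$.
\end{lemma}
\begin{proof}
The expected number of indices $j$ at which \eqref{eq:forward} fails for $\Psi-\delta_0$ is
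\begin{equation*}
\sum_{j\ge1}\int\bigl(1-F(\Psi(u)-\delta_0)\bigr)^j\,dF(u)\le\int\frac{dF(u)}{F(\Psi(u)-\delta_0)}<\infty.
\end{equation*}
Thus there are almost surely finitely many of them.
Equality in \eqref{eq:forward} has probability zero.
Hence the indicator of the event in \eqref{eq:rho} for $\Psi+\delta$ is almost surely constant for $\delta$ near $0$, which proves continuity.

Let $\varphi(u)$ be the probability that all pairs are admissible for the record chain started at $u$.
Only finitely many pairs are inadmissible, so $\E\varphi(R_i)\to1$.
The law of $R_i$ is absolutely continuous with respect to that of $\xi_0$, because $R_i$ is one of the $\xi_t$.
Therefore $\rho(\Psi)=\E\varphi(\xi_0)>0$.
\end{proof}

\subsection{Bounds for Slowly Decaying Tails}

\begin{lemma}\label{lem:sparse}
Suppose that $F>0$ everywhere and that $F(\Psi(u))\le e^{\lambda'}F(u)$ for all sufficiently negative $u$.
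Let $T_0<T_1<\cdots$ be the elements of $\calT(\Psi)$.
The following hold almost surely.
\begin{itemize}
\item[(a)] If $\lambda'<1$, then $\liminf_i i^{-1}\ln(T_{i+1}-T_i)\ge1-\lambda'$.
\item[(b)] If $1<\lambda'<\infty$, then $|\calT(\Psi)\cap[0,t]|\le t^{\nu(\lambda')+o(1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $z_0>0$ such that the assumed inequality holds whenever $F(u)\le e^{-z_0}$.

(a) Put $U_i=F(\xi_{T_i})$ and $P_i=F(\Psi(\xi_{T_i}))$.
Given the errors up to time $T_i$, the gap $T_{i+1}-T_i$ is geometric with parameter $P_i$, and $Q_i=U_{i+1}/P_i$ is uniform on $(0,1)$.
In particular, the $Q_i$ are independent.
Since $\E\ln(e^{\lambda'}Q_j)=\lambda'-1<0$, the event
\begin{equation*}
Q_i\prod_{j=i+1}^{l}(e^{\lambda'}Q_j)\le e^{-z_0}\qquad\text{for all }l\ge i
\end{equation*}
has positive probability.
By ergodicity, it almost surely occurs for some $i$.
For this $i$, induction on $l$ shows that $U_{l+1}$ is at most the left-hand side.
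The law of large numbers now gives $\limsup_l l^{-1}\ln P_l\le\lambda'-1$.
For $a<1-\lambda'$, the conditional probability that $T_{l+1}-T_l\le e^{al}$ is at most $e^{al}P_l$.
These bounds are summable, and (P1) proves (a).

(b) Write $\nu=\nu(\lambda')$.
An admissible pair satisfies $\Gamma_{i+1}\le\max(z_0,\Gamma_i+\lambda')$.
Let $J(z)=(1-\nu)\max(0,z-z_0-\lambda')$ and
\begin{equation}\label{eq:W}
W_i=e^{J(\Gamma_i)}\,\mathbf 1\{\text{the first $i$ pairs are admissible}\}.
\end{equation}
If $\Gamma_i\le z_0$, then $W_{i+1}\le W_i$.
Otherwise, the conditional mean of $W_{i+1}$ is at most $W_i\int_0^{\lambda'}e^{(1-\nu)x}e^{-x}dx=W_i$, by (P3) and \eqref{eq:nu}.
So $(W_i)$ is a nonnegative supermartingale with $\E W_0\le1/\nu$.

Take $z=\ln(t/\ln t)$ with $t\ge3$.
The probability that no record among $\xi_0,\dots,\xi_t$ has $\Gamma_i>z$ is $(1-e^{-z})^{t+1}\le1/t$.
If there is such a record and all pairs up to it are admissible, then $\sup_iW_i\ge e^{J(z)}$.
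Lemma~\ref{lem:reversal} and the maximal inequality yield
\begin{equation*}
\Prob(t\in\calT(\Psi))\le\frac1t+\frac{e^{-J(z)}}{\nu}=\mathcal O\Bigl(\Bigl(\frac{\ln t}{t}\Bigr)^{1-\nu}\Bigr).
\end{equation*}
Summing over $t$ and applying (P2) proves (b).
\end{proof}

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Assumptions}\label{sec:assumptions}

The problem setting and the following three assumptions are in force throughout this section.
The first two are those of~\cite{HMT}, except that we require a Lipschitz gradient in place of the upper quadratic bound alone.

\begin{assumption}\label{ass:f}
The infimum $f^*$ of $f$ is finite, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:B}
There are constants $0<m\le M$ with $mI\preceq B_k\preceq MI$ for all $k$.
\end{assumption}

They imply $\norm{g_k}^2\le2L(f(x_k)-f^*)$, $\norm{d_k}\le\norm{g_k}/m$, and
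\begin{equation}\label{eq:basic}
-g_k^\top d_k\ge(m+\mu_k)\norm{d_k}^2,\qquad
-g_k^\top d_k\ge\frac{\norm{g_k}^2}{M+\mu_k},\qquad
\norm{g_{k+1}-g_k}\le\frac{L\alpha_k}{m}\norm{g_k}.
\end{equation}

The third assumption measures the lower tail on the scale on which the allowance acts as a translation.
Put
\begin{equation*}
\tau(s)=-s,\quad h=\eta\quad\text{for (A)},\qquad\qquad
\tau(s)=-e^{s},\quad h=\ln(1+\eta)\quad\text{for (H)}.
\end{equation*}

\begin{assumption}\label{ass:tail}
Either the errors are bounded below, in which case we set $\kappa=\infty$, or there is $\kappa\in[0,\infty]$ such that
\begin{equation*}
\lim_{s\to\infty}\frac{F(\tau(s+a))}{F(\tau(s))}=e^{-\kappa a}\qquad\text{for every }a>0.
\end{equation*}
\end{assumption}

We define
\begin{equation*}
\lambda=\kappa h.
\end{equation*}
Table~\ref{tab:lambda} gives its value for common laws.

\begin{table}[ht]
\centering
\caption{Values of $\lambda$.}\label{tab:lambda}
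\begin{tabular}{@{}lcc@{}}
\toprule
Error law & Rule (A) & Rule (H)\\
\midrule
Bounded below, or Gaussian & $\infty$ & $\infty$\\
Laplace with scale $b$ & $\eta/b$ & $\infty$\\
Student with $q>1$ degrees of freedom, any scale & $0$ & $q\ln\frac{1+\feps}{1-\feps}$\\
\bottomrule
\end{tabular}
\end{table}

For large $s$, we have $\Psi_y(\tau(s))=\tau(s-h)$ under (A) and $\Psi_y(\tau(s))=\tau(s-h)-\eta y/(1+\eta)$ under (H).
Hence, for each $\delta>0$ and all sufficiently large $s$, uniformly for $y$ in a bounded set,
\begin{equation}\label{eq:translation}
\tau(s-h+\delta)\le\Psi_y(\tau(s)),\qquad\Psi_y(\tau(s))+\delta\le\tau(s-h-\delta).
\end{equation}
In particular, if $\kappa<\infty$, then $\Psi_y+\delta$ satisfies the hypothesis of Lemma~\ref{lem:sparse} for every $\lambda'>\lambda+\kappa\delta$.

\subsection{Backtracking Stage}

Number the trials of an iteration by $j=0,1,\dots$, so that trial $j$ has step size in $[\beta_{\min}^j,\beta_{\max}^j]$.
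Put $\bar\mu=L/(2(1-c))$, and let $j_0\ge0$ be the least integer with $\beta_{\max}^{j_0}\bar\mu\le m$.
Call a trial \emph{safe} if $j\ge j_0$ or $\mu_k\ge\bar\mu$.

\begin{lemma}\label{lem:trial}
For a trial with step size $\alpha$, let $\zeta=0$ if it is safe and $\zeta=L\norm{g_k}^2/(2m^2)$ otherwise.
\begin{itemize}
\item[(a)] We have $f(x_k+\alpha d_k)\le f(x_k)+c\alpha g_k^\top d_k+\zeta$.
\item[(b)] The trial is accepted if its error is at most $\Psi_{f(x_k)}(X_k)-\zeta$.
\item[(c)] The accepted trial satisfies $X_{k+1}\le\Psi_{f(x_k)}(X_k)+f(x_k)-f(x_{k+1})$.
\end{itemize}
\end{lemma}
\begin{proof}
By Assumption~\ref{ass:f} and \eqref{eq:basic},
\begin{equation*}
f(x_k+\alpha d_k)-f(x_k)-c\alpha g_k^\top d_k\le(1-c)\alpha\,(\alpha\bar\mu-m-\mu_k)\norm{d_k}^2\le\zeta.
\end{equation*}
This is (a).
Since $\psi(v_k)=f(x_k)+\Psi_{f(x_k)}(X_k)$, part (b) follows from (a) and the first implication in \eqref{eq:sandwich}, and (c) follows from the second.
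\end{proof}

Each trial with $j\ge j_0$ is thus accepted with conditional probability at least $F(\Psi_{f(x_k)}(X_k))\ge F(X_k)$, which is almost surely positive.
So every line search terminates almost surely, and
\begin{equation}\label{eq:means}
\E_kn_k\le j_0+\frac1{F(\Psi_{f(x_k)}(X_k))}\le j_0+\frac1{F(X_k)},\qquad
\E_k\alpha_k\ge\beta_{\min}^{j_0}F(X_k).
\end{equation}

The next lemma does not use Assumption~\ref{ass:tail}.
From now on, $K^0$ and $K^+$ denote the final index sets.

\begin{lemma}\label{lem:descent}
Almost surely, $f(x_k)$ converges to a finite limit $f_\infty$, and $\sum_k\alpha_k|g_k^\top d_k|<\infty$.
Moreover, for all large $k$, every trial of iteration $k$ whose error is at most $X_k$ is accepted.
\end{lemma}
\begin{proof}
Unsafe trials occur only for $k$ in $K^0$ or in $K'=\{k\in K^+:\mu_k<\bar\mu\}$.
The definition of $\mu_k$ gives
\begin{equation}\label{eq:Kprime}
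\sum_{k\in K'}\norm{g_k}^2\le(\bar\mu/\theta_{\min})^2.
\end{equation}

Let $k_0<k_1<\cdots$ enumerate $K^0$.
Since $\Delta_j\ge\eta$, the switching test gives $v_{k_i}\le v_0-i\eta$.
We have $\psi(v)\le v/(1+\eta)+\eta$ for $v\le0$, and $\int_{-\infty}^0F<\infty$ by integrability.
Hence $\sum_{k\in K^0}F(\psi(v_k)-f^*)<\infty$.
The conditional probability that some trial $j<j_0$ of iteration $k$ has error at most $\psi(v_k)-f^*$ is at most $j_0F(\psi(v_k)-f^*)$.
By (P1), for all large $k\in K^0$, every unsafe trial has error greater than $\psi(v_k)-f^*$.
Such a trial is rejected by \eqref{eq:sandwich}, and its error exceeds $X_k$.

Lemma~\ref{lem:trial}(a) and \eqref{eq:Kprime} now give $f(x_{k+1})\le f(x_k)-c\alpha_k|g_k^\top d_k|+\zeta_k$ with $\zeta_k\ge0$ and $\sum_k\zeta_k<\infty$.
As $f$ is bounded below, the first assertion follows.
For the second, we have just shown that unsafe trials with large $k\in K^0$ need not be considered.
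All other trials with large $k$ have $\zeta\le\eta$ by \eqref{eq:Kprime}, so Lemma~\ref{lem:trial}(b) and \eqref{eq:Psi} apply.
\end{proof}

\subsection{Reduction to the Reference Process}

Let $\calT_{\mathrm{alg}}=\{N_0,N_1,\dots\}$ be the set of evaluations accepted by Algorithm~\ref{alg}.

\begin{lemma}\label{lem:reduction}
Almost surely, the following hold for all $0<\delta<\eta$ and all $y$ with $\eta|y-f_\infty|<\delta$.
The set $\calT_{\mathrm{alg}}\setminus\calT(\Psi_y+\delta)$ is finite.
If $g_k\to0$, then $\calT(\Psi_y-\delta)\setminus\calT_{\mathrm{alg}}$ is also finite.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:trial}(c), \eqref{eq:Psi}, and $f(x_k)\to f_\infty$ give $X_{k+1}\le\Psi_y(X_k)+\delta$ for large $k$.
Together with the last part of Lemma~\ref{lem:descent}, this lets us apply Lemma~\ref{lem:comparison} with $\Psi=\Psi_y+\delta$, $\calT=\calT_{\mathrm{alg}}$, and $\calT'=\calT(\Psi)$.
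If $g_k\to0$, then by Lemma~\ref{lem:trial}(b), every trial with large $k$ and error at most $\Psi_y(X_k)-\delta$ is accepted.
We then apply Lemma~\ref{lem:comparison} with $\Psi=\Psi_y-\delta$, $\calT=\calT(\Psi)$, and $\calT'=\calT_{\mathrm{alg}}$.
\end{proof}

We always use this lemma with rational $y$ and $\delta$.
The almost sure statements of Section~\ref{sec:reference} hold for all such pairs simultaneously, so $y$ may depend on the random limit $f_\infty$.

\subsection{Convergence Threshold}

Above the threshold, the stored error drifts back toward typical values.

\begin{lemma}\label{lem:drift}
Let $\lambda>1$, $0<p<\nu(\lambda)$, $D>f^*$, and $V_k=F(X_k)^{-p}$.
There are constants $\chi<1$ and $C$ such that $\E_kV_{k+1}\le\chi V_k+C$ whenever $f(x_k)\le D$.
\end{lemma}
\begin{proof}
By \eqref{eq:nu}, there is $\lambda'\in(0,\lambda)$ with $\chi=e^{-\lambda'p}/(1-p)<1$.
We claim that, for some constant $C_0$,
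\begin{equation}\label{eq:tailbound}
\frac1{F(\Psi_y(u))}\le C_0+\frac{e^{-\lambda'}}{F(u)}
\qquad\text{whenever }f^*\le y\le D\text{ and }F(u)>0.
\end{equation}
If the errors have a finite essential infimum $u_*$, the left-hand side is at most $1/F(u_*+\eta)$.
Otherwise, choose $\delta\in(0,h)$ with $\kappa(h-\delta)>\lambda'$.
Then \eqref{eq:translation} and Assumption~\ref{ass:tail} give $F(\Psi_y(u))\ge e^{\lambda'}F(u)$ for all $u$ below some $u_0$, and we can take $C_0=1/F(u_0)$.

The error of trial $j$ is independent of the event $\{n_k>j\}$ that this trial is made.
Therefore
\begin{equation*}
\Prob_k(F(X_{k+1})\le a)\le\sum_{j\ge0}a\,\Prob_k(n_k>j)=a\,\E_kn_k\qquad(0<a\le1).
\end{equation*}
Integrating this bound gives $\E_kV_{k+1}\le(\E_kn_k)^p/(1-p)$.
By \eqref{eq:means}, \eqref{eq:tailbound}, and the subadditivity of $x^p$, the right-hand side is at most $\chi V_k+(j_0+C_0)^p/(1-p)$.
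\end{proof}

\begin{theorem}\label{thm:threshold}
Under the problem setting and Assumptions~\ref{ass:f}--\ref{ass:tail}, Algorithm~\ref{alg} with rule (A) or (H) satisfies the following almost surely.
\begin{itemize}
\item[(a)] If $\lambda>1$, then $\sum_{k=0}^\infty\norm{g_k}^2<\infty$.
\item[(b)] If $\lambda<1$, then $\liminf_k k^{-1}\ln n_k\ge1-\lambda$, and $x_k$ converges to a point $x_\infty$.
Unless $g_k=0$ for some $k$, we have $\nabla f(x_\infty)\ne0$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Put $S_k=1+\sum_{j\le k}\norm{g_j}^2$ and $w_k=\norm{g_k}^2/\sqrt{S_k}$.
Since $\mu_k\le\theta_{\max}\sqrt{S_k}$, \eqref{eq:basic} gives
\begin{equation*}
|g_k^\top d_k|\ge\frac{w_k}{M+\theta_{\max}},\qquad
w_{k+1}\le(1+C_1\alpha_k)w_k,\qquad C_1=(1+L/m)^2-1.
\end{equation*}
Thus $\sum_k\alpha_kw_k<\infty$ by Lemma~\ref{lem:descent}.
We must remove the factor $\alpha_k$, which is not bounded away from zero.

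Fix $p\in(0,\nu(\lambda))$ and a positive integer $D>f(x_0)$, and define the stopping time
\begin{equation}\label{eq:stop}
T=\inf\Bigl\{k: f(x_k)>D\ \text{ or }\ \sum_{j<k}\alpha_jw_j>D\Bigr\}.
\end{equation}
Let $k<T$.
If $V_k\ge(C+2)/(1-\chi)$, Lemma~\ref{lem:drift} gives $\E_kV_{k+1}\le V_k-2$.
Otherwise, it gives $\E_kV_{k+1}\le V_k+C$, and \eqref{eq:means} bounds $\E_k\alpha_k$ below by a positive constant.
In both cases,
\begin{equation*}
\E_kV_{k+1}\le V_k-2+C_2\E_k\alpha_k
\end{equation*}
for a constant $C_2$.
Next, let $U$ be uniform on $(0,1)$.
For any $A>0$, summing over the possible accepted trials gives
\begin{equation*}
\E_k[\alpha_kV_{k+1}]\le A\,\E_k\alpha_k+\sum_{j\ge0}\beta_{\max}^j\,\E\bigl[U^{-p}\mathbf 1\{U^{-p}>A\}\bigr].
\end{equation*}
As $p<1$, we can choose $A$ so that the last sum is at most $1/C_1$.
With $C_3=C_2+C_1A$, we obtain
\begin{equation*}
\E_k[w_{k+1}V_{k+1}]\le w_kV_k-w_k+C_3\E_k[\alpha_kw_k]\qquad(k<T).
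\end{equation*}
For $k<T$, we also have $w_k\le\norm{g_k}\le\sqrt{2L(D-f^*)}$.
Taking expectations and telescoping therefore yields
\begin{equation*}
\E\sum_{k<T}w_k\le\frac{w_0}{1-p}+C_3\Bigl(D+\sqrt{2L(D-f^*)}\Bigr)<\infty.
\end{equation*}
Almost surely, $T=\infty$ for some integer $D$.
Hence $\sum_kw_k<\infty$, and the inequality $\sum_{j\le k}w_j\ge(S_k-1)/\sqrt{S_k}$ shows that $S_k$ is bounded.

(b) Fix $\lambda'\in(\lambda,1)$ and $\delta\in(0,\eta)$ with $\lambda+\kappa\delta<\lambda'$.
Take $y$ as in Lemma~\ref{lem:reduction}, and let $T_0<T_1<\cdots$ enumerate $\calT(\Psi_y+\delta)$.
For large $k$, we have $N_k=T_{i(k)}$ with $i(k)$ strictly increasing.
Thus $i(k)\ge k-\mathcal O(1)$ and $n_k\ge T_{i(k)+1}-T_{i(k)}$.
Lemma~\ref{lem:sparse}(a) gives the bound on $n_k$ when $\lambda'$ decreases to $\lambda$.

Since $\alpha_k\le\beta_{\max}^{n_k-1}$, the step sizes are summable.
The gradients are bounded because $f(x_k)$ converges, so $x_k$ converges.
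Choose $\bar k$ with $L\alpha_k/m\le1/2$ for all $k\ge\bar k$.
By \eqref{eq:basic},
\begin{equation*}
\norm{\nabla f(x_\infty)}\ge\norm{g_{\bar k}}\prod_{k\ge\bar k}(1-L\alpha_k/m),
\end{equation*}
and the product is positive.
\end{proof}

The exception in (b) cannot occur if $L<m$ and $g_0\ne0$, by \eqref{eq:basic}.
Below the threshold, the method thus fails almost surely on $f(x)=m\norm{x}^2/4$ from every $x_0\ne0$.
The regularization is not the cause.
If $\bar\mu\le m$, then all trials are safe, and the proofs in this section remain valid for the unregularized method with $\mu_k=0$ throughout.

\subsection{Evaluation Complexity}

Let $k_\varepsilon$ be the first index with $\norm{g_k}\le\varepsilon$.
For $\lambda>1$, Theorem~\ref{thm:threshold} gives $k_\varepsilon\le\varepsilon^{-2}\sum_k\norm{g_k}^2=\mathcal O(\varepsilon^{-2})$.
This order need not carry over to function evaluations.

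\begin{theorem}\label{thm:exponent}
Under the hypotheses of Theorem~\ref{thm:threshold}, for every $\lambda\in[0,\infty]$, almost surely
\begin{equation*}
\lim_{k\to\infty}\frac{\ln N_k}{\ln k}=\frac1{\nu(\lambda)},
\end{equation*}
where $1/0=\infty$.
If $\lambda>1$, then $N_{k_\varepsilon}\le\varepsilon^{-2/\nu(\lambda)+o(1)}$ almost surely as $\varepsilon\to0$.
There are a convex function of one variable and a starting point for which equality holds almost surely, for all permitted choices of $B_k$, $\theta_k$, and $\beta$.
\end{theorem}
\begin{proof}
For the lower bound, the case $\lambda=\infty$ follows from $N_k\ge k$.
Otherwise, fix $\lambda'>\max(\lambda,1)$ and $\delta\in(0,\eta)$ with $\lambda+\kappa\delta<\lambda'$.
Lemmas~\ref{lem:reduction} and~\ref{lem:sparse}(b) give
\begin{equation*}
k+1=|\calT_{\mathrm{alg}}\cap[0,N_k]|\le N_k^{\nu(\lambda')+o(1)}.
\end{equation*}
Now let $\lambda'$ decrease to $\max(\lambda,1)$.

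For the upper bound, let $\lambda>1$ and $0<p<\nu(\lambda)$, and take $T$ from \eqref{eq:stop}.
Lemma~\ref{lem:drift} implies that $\E[V_k\mathbf 1\{k<T\}]$ is bounded in $k$.
By \eqref{eq:means} and Jensen's inequality, $\E_kn_k^p\le j_0^p+V_k$.
So $A_k=\sum_{j<\min(k,T)}n_j^p$ has mean $\mathcal O(k)$.
On $\{T=\infty\}$ we have $N_k^p\le A_k$, and (P2) gives $N_k\le k^{1/p+o(1)}$.
Letting $D\to\infty$ and $p\to\nu(\lambda)$ proves the limit.
The bound on $N_{k_\varepsilon}$ follows from $k_\varepsilon=\mathcal O(\varepsilon^{-2})$.

For the example, let $f(x)=1/\ln x$ for $x\ge2$, extend it by its tangent line for $x<2$, and take $x_0=2$.
This function is convex and satisfies Assumption~\ref{ass:f}.
We have $0\le x_{k+1}-x_k\le1/(mx_k\ln^2x_k)$, so $x_{k+1}^2-x_k^2$ is bounded and $x_k=\mathcal O(\sqrt k)$.
Thus $|g_k|=1/(x_k\ln^2x_k)\ge k^{-1/2-o(1)}$, and $k_\varepsilon=\varepsilon^{-2+o(1)}$.
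\end{proof}

If $\kappa$ is finite, no choice of $\eta$ restores the exponent $2$.
For lighter tails it is restored, and the constant factor can be identified.

\begin{theorem}\label{thm:overhead}
Under the hypotheses of Theorem~\ref{thm:threshold}, suppose that $\lambda=\infty$ and
\begin{equation}\label{eq:light}
\int\frac{dF(u)}{F(\Psi_y(u)-\eta/2)}<\infty\qquad\text{for every }y\in\R.
\end{equation}
Then, almost surely,
\begin{equation*}
\lim_{k\to\infty}\frac{N_k}{k}=\frac1{\rho(\Psi_{f_\infty})}<\infty,
\end{equation*}
with $\rho$ given by \eqref{eq:rho}.
In particular, $N_{k_\varepsilon}=\mathcal O(\varepsilon^{-2})$.
\end{theorem}
\begin{proof}
We have $g_k\to0$ by Theorem~\ref{thm:threshold}.
Take $\delta<\eta/2$ and $y$ as in Lemma~\ref{lem:reduction}.
That lemma and Lemma~\ref{lem:reversal} show that every limit point of $k/N_k$ lies between $\rho(\Psi_y-\delta)$ and $\rho(\Psi_y+\delta)$.
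By \eqref{eq:Psi} and the monotonicity of $\rho$, it lies between $\rho(\Psi_{f_\infty}-2\delta)$ and $\rho(\Psi_{f_\infty}+2\delta)$.
Let $\delta\to0$ and apply Lemma~\ref{lem:positive}.
\end{proof}

Condition \eqref{eq:light} holds for errors bounded below, since the integrand is then bounded.
It also holds for Gaussian errors under either rule and for Laplace errors under (H), since $F'(u)/F(\Psi_y(u)-\eta/2)$ then decays at least exponentially as $u\to-\infty$.
For Laplace errors, the hybrid allowance of~\cite{HMT} therefore attains an evaluation order that no absolute allowance does.
Under (A), the limit in Theorem~\ref{thm:overhead} depends only on $F$ and $\eta$.
It is the same for all objectives, Hessian approximations, and backtracking factors.

\section{Practical Choices of the Allowance}\label{sec:practical}

We now compute the cost $1/\rho$ of a small allowance for two common laws, and then describe a remedy.

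\subsection{Uniform Errors}

Dickman's function $\mathcal D$ is the continuous function that equals $1$ on $[0,1]$ and satisfies $x\mathcal D(x)=\int_{x-1}^x\mathcal D$ for $x>1$.
Its integral over $[0,\infty)$ is $e^\gamma$, where $\gamma$ is Euler's constant~\cite{Lagarias}.

\begin{proposition}\label{prop:uniform}
Let the errors be uniform on $[-\sigma,\sigma]$, and put $a=2\sigma/\eta$.
Under rule (A), and under rule (H) if $|y|+\sigma\le1$,
\begin{equation*}
\frac1{\rho(\Psi_y)}=\frac{a}{\int_0^a\mathcal D(x)\,dx}.
\end{equation*}
This is asymptotic to $2e^{-\gamma}\sigma/\eta$ as $\eta\to0$.
\end{proposition}
\begin{proof}
In both cases, $\Psi_y(u)=u+\eta$ on $[-\sigma,\sigma]$.
Use the coordinate $x=(u+\sigma)/\eta$.
The first record is uniform on $(0,a)$, the record after $x$ is uniform on $(0,x)$, and a pair is admissible when its difference is at most $1$.
The probability $\varphi(x)$ that all pairs are admissible from $x$ onward equals $1$ for $x\le1$ and $x^{-1}\int_{x-1}^x\varphi$ for $x>1$.
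Thus $\varphi=\mathcal D$, and we average over the first record.
\end{proof}

The experiment of~\cite{HMT} has $\sigma=10^{-3}$ and $\feps=10^{-4}$, so that $a\approx10$.
For these values, Algorithm~\ref{alg} drives the gradient to zero almost surely.
On runs with $|f_\infty|\le1-\sigma$, it uses about $5.61$ function evaluations per iteration in the limit.
This is consistent with the mild effect reported there.

\subsection{Gaussian Errors}

Gaussian errors make underestimation far more expensive.
If $F$ is strictly increasing, a pair of records is admissible exactly when $\Gamma_{i+1}-\Gamma_i\le\ell(\Gamma_i)$, where the continuous function $\ell$ on $(0,\infty)$ is defined by
\begin{equation*}
\ell(-\ln F(u))=\ln F(u)-\ln F(\Psi^{-1}(u)).
\end{equation*}
The following estimate is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gap}
Let $F$ be strictly increasing.
Suppose that, for some $z_1>0$, we have $\ell\le1$ on $(0,z_1]$, and $\ell$ increases strictly from $1$ to $\infty$ on $[z_1,\infty)$.
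If $G=\int_0^\infty(1-\nu(\ell(z)))\,dz$ is finite, then
\begin{equation*}
e^{-G-\pi^2/6}\le\rho(\Psi)\le(1+G)e^{-G}.
\end{equation*}
\end{lemma}

For $0<r<1$, put $\Lambda(r)=-\ln r/(1-r)$.
Then $1-\nu(\lambda)>r$ if and only if $\lambda<\Lambda(r)$.
Expanding $(1-r)^{-1}$ and $(1-r)^{-2}$ in power series gives
\begin{equation}\label{eq:integrals}
\int_0^\infty(1-\nu(\lambda))\,d\lambda=\int_0^1\Lambda(r)\,dr=\frac{\pi^2}6,\qquad
\int_0^1\Lambda(r)^2\,dr=\frac{\pi^2}3.
\end{equation}

\begin{proposition}\label{prop:gauss}
Let the errors be Gaussian with mean $0$ and variance $\sigma^2$.
For fixed $\sigma$ and $y$, as $\eta\to0$,
\begin{equation*}
\ln\frac1{\rho(\Psi_y)}\sim\frac{\pi^2\sigma^2}{6\eta^2}\quad\text{under (A)},\qquad\qquad
\ln\frac1{\rho(\Psi_y)}\sim\frac{\pi^2}{12\eta}\quad\text{under (H)}.
\end{equation*}
\end{proposition}
\begin{proof}
Write $u=-\sigma x$ and $z(x)=-\ln F(-\sigma x)$.
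The derivative $z'$ is the standard normal hazard rate.
It is strictly increasing, satisfies $z'(x)\sim x$ as $x\to\infty$, and decays faster than any power as $x\to-\infty$.
Inverting $\Psi_y$ gives $\ell(z(x))=\int_x^{x+b(x)}z'$, where
\begin{equation*}
b(x)=\frac\eta\sigma\quad\text{under (A)},\qquad
b(x)=\frac\eta\sigma\max\Bigl(1,\ \sigma x-y,\ \frac{y-\sigma x}{1+\eta}\Bigr)\quad\text{under (H)}.
\end{equation*}
In both cases, $\ell(z(x))$ increases strictly to $\infty$ on $x\ge y/\sigma$.
As $\eta\to0$, it tends to zero uniformly on every half-line $x\le\bar x$.
So $\ell$ has the shape required in Lemma~\ref{lem:gap} for small $\eta$, and $\ell\ge1$ forces $x\to\infty$.

In the range $\ell\ge1$, we therefore have $z\sim x^2/2$, together with $\ell\sim\eta x/\sigma$ under (A) and $\ell\sim\eta x^2$ under (H).
Uniformly in $\Lambda\ge1$, the inverse of $\ell$ on $[z_1,\infty)$ thus satisfies
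\begin{equation*}
\ell^{-1}(\Lambda)\sim\frac{\sigma^2\Lambda^2}{2\eta^2}\quad\text{under (A)},\qquad
\ell^{-1}(\Lambda)\sim\frac{\Lambda}{2\eta}\quad\text{under (H)}.
\end{equation*}
Integration over level sets gives $G=\int_0^1\ell^{-1}(\Lambda(r))\,dr$.
The claim follows from \eqref{eq:integrals} and Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Re-evaluation of the Current Point}

When a repeated evaluation at the same point returns an independent error, one extra evaluation per iteration removes the threshold.
This is the device used in step search methods~\cite{JSX}.

\begin{proposition}\label{prop:refresh}
Assume the problem setting and Assumptions~\ref{ass:f} and~\ref{ass:B}.
Modify Algorithm~\ref{alg} by replacing $v_k$ with a new observation at $x_k$ at the start of each iteration.
For either rule and every $\eta>0$, almost surely $\sum_k\norm{g_k}^2<\infty$, and the first $k$ iterations use $k^{1+o(1)}$ evaluations.
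\end{proposition}
\begin{proof}
Let $X_k$ be the error of the new observation, and include it in the conditioning of $\E_k$.
Then \eqref{eq:means} and Lemma~\ref{lem:descent} hold with the same proofs.
Now $F(X_k)$ is uniform and independent of the earlier history, which determines $w_k$ and the event $\{k<T\}$ from \eqref{eq:stop}.
Hence
\begin{equation*}
\frac{\beta_{\min}^{j_0}}2\,\E\sum_{k<T}w_k\le\E\sum_{k<T}\alpha_kw_k\le D+\sqrt{2L(D-f^*)},
\end{equation*}
and summability follows as in Theorem~\ref{thm:threshold}(a).
For every $p\in(0,1)$, \eqref{eq:means} also gives $\E n_k^p\le j_0^p+1/(1-p)$.
Applying (P2) to $\sum_{j<k}n_j^p$ and letting $p\to1$ proves the evaluation bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For independent errors with a regular lower tail, the two guarantees of~\cite{HMT} extend to different ranges.
The $\mathcal O(\varepsilon^{-2})$ iteration bound holds almost surely for $\lambda>1$ and fails for $\lambda<1$.
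The bounded cost per iteration is lost for every finite $\lambda$, and it survives on average for bounded and Gaussian errors.

Several questions remain.
At $\lambda=1$, Theorem~\ref{thm:exponent} shows that the evaluation count grows faster than any power of $k$, but we have not decided whether the gradients tend to zero.
We also give no finite-time bounds, and a remote tail may take a long time to affect a run.
Correlated function errors and inexact gradients are outside the present analysis.

\appendix
\section{Proof of Lemma~\ref{lem:gap}}\label{app}

\begin{proof}
Let $J$ be bounded and nondecreasing, and define $W_i$ by \eqref{eq:W}.
Then $W_i$ converges boundedly to $e^{J(\infty)}$ times the indicator that all pairs are admissible.
By (P3), when $\Gamma_i=z$, the conditional mean of $W_{i+1}$ is
\begin{equation}\label{eq:step}
W_i\int_0^{\ell(z)}e^{J(z+x)-J(z)-x}\,dx.
\end{equation}
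Put $r(z)=1-\nu(\ell(z))$.
This function is nonincreasing and equals $1$ on $(0,z_1]$.

For the upper bound, take $J(z)=\int_0^zr$.
Then $J(z+x)-J(z)\le r(z)x$, so the integral in \eqref{eq:step} is at most $1$ by \eqref{eq:nu}.
Thus $(W_i)$ is a supermartingale.
Since $J(z)\le\min(z,G)$,
\begin{equation*}
e^G\rho(\Psi)\le\E W_0\le\int_0^\infty e^{\min(z,G)-z}\,dz=1+G.
\end{equation*}

For the lower bound, define $\tilde r=1$ on $[0,z_1+1]$ and $\tilde r(z+\ell(z))=r(z)$ for $z\ge z_1$, and take $J(z)=\int_0^z\tilde r$.
A change of variables and \eqref{eq:integrals} give
\begin{equation*}
J(\infty)=z_1+1+\int_{z_1}^\infty r(z)\,dz+\int_1^\infty(1-\nu(\lambda))\,d\lambda=G+\frac{\pi^2}6.
\end{equation*}
The function $\tilde r$ is nonincreasing, so $J(z+x)-J(z)\ge r(z)x$ for $z\ge z_1$ and $0\le x\le\ell(z)$.
For such $z$ we have $\ell(z)\ge1$, and the integral in \eqref{eq:step} is at least $1$ by \eqref{eq:nu}.
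Thus $(W_i)$ is a submartingale on the event $\{\Gamma_0\ge z_1\}$, and
\begin{equation*}
e^{G+\pi^2/6}\rho(\Psi)\ge\E\bigl[W_0\mathbf 1\{\Gamma_0\ge z_1\}\bigr]\ge\int_{z_1}^{z_1+1}e^{z}e^{-z}\,dz=1.\qedhere
\end{equation*}
\end{proof}

\end{document}
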